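\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\val}{\operatorname{val}}
\newcommand{\wh}{\widehat}
\newcommand{\uU}{\underline U}

\begin{document}

\title{Two-point first order approach for principal-agent problems\\ with a nonconvex lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the principal-agent problem with moral hazard and a minimum wage. Here the first order approach can fail even with normal output, quadratic cost and square root utility. We assume a totally positive output distribution, Jewitt's condition on the utility and a two-point support condition on the cost. We prove that the lower level program can then be replaced exactly by its first order condition and a single comparison with one other action. This holds for every strictly implementable interior action and every reservation utility, and it gives the optimal contract in closed form up to four numbers. Any solution of a system of four first order conditions is globally optimal. For a large class of costs the other action is the lowest one, so that one inequality decides whether the classical approach is valid. The cost condition covers the usual models, and it holds for every smooth strongly convex cost once sufficiently many outputs from an exponential family are observed. Two results show sharpness. For normal output with variance $\sigma^2$, the exact threshold on the cost $c$ is $\sigma^2(\log c'')''\ge-1$. For constant relative risk aversion below $1/2$, no bounded number of comparisons suffices.
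\end{abstract}

\section{Introduction}

The subject of this paper is the bilevel program
\begin{equation}\label{PA}\tag{PA}
\begin{aligned}
\min_{x,y}\quad &\int h(x(s))\,p(s,y)\,d\nu(s)-B(y)\\
\mathrm{s.t.}\quad &x\ge0,\quad U_x(y)\ge\uU,\quad y\in S(x),
\end{aligned}
\end{equation}
where $S(x)$ is the set of maximizers over $Y=[a,b]$ of
\[
U_x(y):=\int x(s)\,p(s,y)\,d\nu(s)-c(y).
\]
An agent takes a hidden action $y$ at cost $c(y)$, and this produces an output $s$ with density $p(\cdot,y)$. A risk-neutral principal with expected benefit $B(y)$ pays a wage $w(s)\ge w_0$. The agent has a utility function $u$, normalized by $u(w_0)=0$, and a reservation utility $\uU$. The contract is written in utility units, $x=u(w)$, and $h=u^{-1}$. Outputs may be discrete or continuous.

\subsection{The first order approach and no-jump constraints}

Following Grossman and Hart \cite{GH}, we fix an action $\bar y\in(a,b)$ and look for the cheapest contract that induces it. With $dP=p(\cdot,\bar y)\,d\nu$, the problem is
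\begin{equation}\label{P}\tag{P}
\min_{x\ge0}\ J(x):=\int h(x)\,dP\qquad\mathrm{s.t.}\quad U_x(\bar y)\ge\uU,\quad \bar y\in S(x).
\end{equation}
The first order approach replaces $\bar y\in S(x)$ by $U_x'(\bar y)=0$. It leads to the formula of Mirrlees \cite{M} and Holmstr\"om \cite{H}: above the minimum wage, $1/u'(w)$ is an affine function of the score
\[
z(s):=\partial_yp(s,\bar y)/p(s,\bar y).
\]
Since $U_x$ need not be concave, the agent may answer this contract with a distant action. Mirrlees \cite{M} therefore added \emph{no-jump constraints} $U_x(y)\le U_x(\bar y)$. There is a continuum of them, and which ones bind depends on the unknown contract. We ask how many are needed and how to find them.

\subsection{Existing approaches}

Most of the literature gives conditions under which none is needed; see Rogerson \cite{R}, Jewitt \cite{J}, Conlon \cite{C}, and Jung and Kim \cite{JK}. Jewitt's theorem covers exponential families when $h'$ is convex, and it rests on the concavity of the contract. A binding minimum wage puts a convex kink into the contract and destroys this argument; see \cite{JKS} for the theory with bounded payments. For normal output the kink cannot be avoided, because the score is unbounded below. Jung, Kim and Lee \cite{JKL} obtain further sufficient conditions by counting crossings with a proxy contract. Azevedo and Wolff \cite{AW} prove validity under limited liability when the reservation utility is high enough, and they give a numerical method for the other cases.

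For problems where the approach fails, Araujo and Moreira \cite{AM} develop a general Lagrangian method, and Renner and Schmedders \cite{RS} use polynomial optimization. Kirkegaard \cite{K} treats the spanning condition, under which all output distributions are mixtures of two fixed ones. The work closest to ours is that of Ke and Ryan \cite{KR1,KR2}. They consider a continuum of outputs with monotone likelihood ratios, under further technical hypotheses, and study a max-min-max relaxation with one adversarially chosen no-jump constraint. We use that idea as well. Our relaxation also keeps the first order condition, and it is exact for each prescribed action, whether or not the principal prefers that action. Theorems \ref{normal} and \ref{crra} show that exactness in this sense does not follow from monotone likelihood ratios, or even from total positivity.

Our starting point is the directional first order approach of Bai, Yao, Ye and Zhang \cite{BYYZ}. They show that near a jump of $S$ the first order condition can still describe the lower level on a directional neighborhood, and they apply this to principal-agent problems with the spanning condition. Their reformulation is local. Their optimality condition requires a non-ascent direction, a limitation which they point out, and it has no multiplier for the jump.

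\subsection{The two-point approach}

Suppose that $s$ is normal with mean $y\in[0,b]$ and variance $\sigma^2$, and that $c(y)=y^2/2$, $u(w)=\sqrt{2w}$ and $w_0=\uU=0$. The first order approach fails for every $\bar y\ge4\sigma/\sqrt{2\pi}$; see Example \ref{fails}. However, each no-jump constraint adds a \emph{concave} function of $s$ to $1/u'(w)$. Whatever constraints bind, the optimal $x$ is therefore the positive part of a concave function. The cost is the expectation of the convex function $\gamma(s)=(s^2-\sigma^2)/2$. Hence $U_x$ is the expectation of $x-\gamma$, a maximum of two concave functions. Total positivity then leaves room for only two best responses, and one of them is $\bar y$.

We turn this observation into a general theory. The main results are as follows.
\begin{itemize}
\item One no-jump constraint suffices (Theorem \ref{main}). There is an action $y^*$ such that the optimal wage satisfies
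\[
\frac1{u'(w(s))}=\max\Big\{\frac1{u'(w_0)},\ \lambda+\mu z(s)+\eta\Big(1-\frac{p(s,y^*)}{p(s,\bar y)}\Big)\Big\},\qquad\lambda,\eta\ge0,
\]
or the limiting form of this formula for $y^*=\bar y$. Under a monotone version of the cost condition, $y^*=a$. The classical approach is then valid if and only if its contract deters the lowest action.
\item First order conditions at two actions certify global optimality (Theorem \ref{system}). If a contract of the above form makes $\bar y$ and $y^*$ stationary with equal payoffs, then both are global best responses. No search over $Y$ is needed.
\item The cost condition holds in the usual normal, Poisson, binomial and gamma models. In any exponential family it holds for every smooth strongly convex cost when the sample is large enough (Proposition \ref{suff}).
\item The cost condition is sharp for normal output (Theorem \ref{normal}). The utility condition is sharp among power utilities (Theorem \ref{crra}).
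\end{itemize}
The tools are convex duality and the sign rules of total positivity \cite{Karlin}. The use of such rules in this problem goes back to Jewitt \cite{J}, and comparison with an auxiliary contract is used in \cite{JKL}. In both works the purpose is to exclude a second best response. Here we use these tools to solve the problem when there is one.

\subsection{Organization}

Section \ref{pre} contains the standing assumptions, a sign rule and a multiplier rule. Section \ref{lower} determines the best responses to every contract that the multiplier rule can produce, and verifies the cost condition. Section \ref{opt} proves the optimality conditions and their sharpness.

\section{Preliminaries}\label{pre}

The following assumptions are in force throughout.

The function $h$ is $C^1$ on $[0,\bar u)$, where $\bar u=\sup u\le\infty$. Its derivative is nonnegative and strictly increasing, and both $h$ and $h'$ tend to $\infty$ at $\bar u$. We put $h=\infty$ on $[\bar u,\infty)$. Let
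\[
g(t):=\begin{cases}0,&t\le h'(0),\\ (h')^{-1}(t),&t>h'(0).\end{cases}
\]
Thus $g(t)$ is the unique minimizer of $h(\xi)-t\xi$ over $\xi\ge0$. The cost $c$ is continuous on $Y$ and $C^3$ on $(a,b)$.

Outputs lie in a Borel set $\Sigma\subseteq\R$. The measure $\nu$ on $\Sigma$ is $\sigma$-finite and is not concentrated on four or fewer points. The densities $p(s,y)$ are positive and Borel in $s$. As functions of $y$ they are continuous on $Y$ and $C^3$ on $(a,b)$. Put
\[
p_*:=p(\cdot,a)+p(\cdot,b),\qquad \cL:=L^1(p_*\,d\nu).
\]
We assume that $p/p_*$ is bounded on $\Sigma\times Y$, that $\partial_y^jp/p_*$ is bounded on $\Sigma\times I$ for $j\le3$ and every compact $I\subset(a,b)$, and that $z\in\cL$. For $\varphi\in\cL$ the function
\[
\wh\varphi(y):=\int\varphi(s)\,p(s,y)\,d\nu(s)
\]
is then continuous on $Y$ and $C^3$ on $(a,b)$. A \emph{contract} is a nonnegative element of $\cL$. This is no restriction in \eqref{P}: if $J(x)<\infty$ and $\bar y\in S(x)$, then $x$ has finite expectation under every action.

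A \emph{node system} is a list $y_1\le\dots\le y_k$ in $Y$ in which an interior point occurs at most four times and an endpoint at most once. Let $d_i$ be the number of $l<i$ with $y_l=y_i$. A function $\psi$ \emph{vanishes on the nodes} if $\psi^{(d_i)}(y_i)=0$ for all $i$. Our last standing assumption is extended total positivity of order five:
\begin{equation}\label{TP}\tag{TP}
\det\big[\partial_y^{d_i}p(s_j,y_i)\big]_{i,j=1}^k>0
\end{equation}
for all $k\le5$, all node systems and all $s_1<\dots<s_k$ in $\Sigma$.

\begin{example}[Exponential families]\label{expfam}
Let $p(s,y)=\exp\big(\theta(y)s-\Psi(\theta(y))\big)$, where $y$ is the mean and $\theta(Y)$ lies in the interior of the natural parameter domain. Suppose there are at least five outputs. Then all the assumptions on $p$ hold. Indeed, the kernel $e^{\theta s}$ is extended totally positive of every order \cite{Karlin}, and the passage to $p$ acts on the rows by a triangular matrix with positive diagonal. The bounds follow by comparing $|s|^je^{\theta s}$ with $e^{\theta(a)s}+e^{\theta(b)s}$. The score is $z=\theta'(\bar y)(s-\bar y)$.
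\end{example}

By \eqref{TP} with $k=2$, the score is strictly increasing. We call $\varphi:\Sigma\to\R$ \emph{convex} if it is convex as a function of the score. This means that the determinant with rows $1,z,\varphi$, evaluated at any $s_1<s_2<s_3$, is nonnegative. Strict convexity and concavity are defined accordingly. In an exponential family these are the ordinary notions. An \emph{interval of $\Sigma$} is the intersection of $\Sigma$ with a real interval, and it may be empty.

For $y\ne\bar y$ define
\[
R_y:=\frac{p(\cdot,y)-p(\cdot,\bar y)-(y-\bar y)\partial_yp(\cdot,\bar y)}{(y-\bar y)^2\,p(\cdot,\bar y)},\qquad
Q_x(y):=\frac{U_x(y)-U_x(\bar y)-(y-\bar y)U_x'(\bar y)}{(y-\bar y)^2},
\]
and extend both continuously to $y=\bar y$. Then $|R_y|\,p(\cdot,\bar y)/p_*$ is bounded uniformly in $y$, and $Q_x(y)-\int xR_y\,dP$ does not depend on $x$. Hence $x\mapsto Q_x$ is a continuous affine map from $\cL$ to $C(Y)$.

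\begin{lem}\label{Rconv}
For every $y\in Y$ the function $R_y$ is strictly convex.
\end{lem}
\begin{proof}
Apply \eqref{TP} to the nodes $(\bar y,\bar y,y)$ if $y\ge\bar y$, and to $(y,\bar y,\bar y)$ if $y<\bar y$. In the second case permute the three rows cyclically, which preserves the determinant. Now divide the $j$th column by $p(s_j,\bar y)$ and subtract multiples of the first two rows from the third.
\end{proof}

We say that $\varphi\in\cL$ has \emph{$k$ blocks and first sign $\epsilon\in\{-1,1\}$} if $\Sigma$ splits into consecutive intervals $I_1,\dots,I_k$ such that $\epsilon(-1)^{j-1}\varphi$ is nonnegative a.e.\ on $I_j$ and is not a.e.\ zero there. The next lemma is a form of the variation diminishing property.

\begin{lem}[Sign rule]\label{sign}
Let $\varphi$ have $k\le5$ blocks and first sign $\epsilon$. Let $y_1\le\dots\le y_k$ be a node system, and put $b_i=\wh\varphi^{(d_i)}(y_i)$. Suppose that $b_i=0$ whenever $y_i=y_{i+1}$. Then there are $m_i>0$ such that
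\[
\epsilon=\sum_{i=1}^k(-1)^{i-1}m_ib_i .
\]
In particular, $\wh\varphi$ does not vanish on $k$ nodes.
\end{lem}
\begin{proof}
Let $A_{ij}=\int_{I_j}|\varphi(s)|\,\partial_y^{d_i}p(s,y_i)\,d\nu(s)$, so that $b_i=\sum_j\epsilon(-1)^{j-1}A_{ij}$. Multilinearity and \eqref{TP} give $\det A>0$. By Cramer's rule, $\epsilon\det A=\sum_i(-1)^{i-1}b_iM_i$, where $M_i$ is the minor without row $i$ and column $1$. If $i=k$ or $y_i<y_{i+1}$, the remaining rows again belong to a node system, so $M_i>0$. For every other $i$ we have $b_i=0$, and $m_i$ may be taken to be $1$.
\end{proof}

For a closed set $T\subseteq Y$, consider the following convex program over contracts:
\begin{equation}\tag{P$_T$}
\min\ J(x)\qquad\mathrm{s.t.}\quad U_x(\bar y)\ge\uU,\quad U_x'(\bar y)=0,\quad Q_x(y)\le0\ \ \forall y\in T.
\end{equation}
Denote its value by $\val(T)$. Given $U_x'(\bar y)=0$, the inequality $Q_x(y)\le0$ is the no-jump constraint at $y$. For $y=\bar y$ it reads $U_x''(\bar y)\le0$. Thus (P$_\emptyset$) is the first order approach and (P$_Y$) is \eqref{P}.

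\begin{defn}[Strict implementability]
The action $\bar y$ is \emph{strictly implementable} if some contract $x_0$ satisfies
\[
0<\inf x_0\le\sup x_0<\bar u,\quad U_{x_0}(\bar y)>\uU,\quad U_{x_0}'(\bar y)=0,\quad Q_{x_0}<0\text{ on }Y.
\]
\end{defn}

This is a Slater condition. For unbounded utilities it will be automatic.

\begin{prop}\label{slater}
Suppose that $\bar u=\infty$ and that some $\gamma\in\cL$ satisfies $\wh\gamma\le c$ on $Y$ with equality at $\bar y$. Then $\bar y$ is strictly implementable for every $\uU$.
\end{prop}
\begin{proof}
Split $\Sigma$ into three consecutive intervals of positive measure. There is a nonzero function $e$, constant on each of them, with $\wh e(\bar y)=\wh e\,'(\bar y)=0$. By Lemma \ref{sign} it has three blocks, and we take its first sign to be $-1$. The same lemma gives $\wh e\,''(\bar y)<0$ and $\wh e(y)<0$ for $y\ne\bar y$. Hence $U_{\gamma+e}'(\bar y)=0$ and $Q_{\gamma+e}<0$ on $Y$. Approximate $\gamma+e$ in $\cL$ by a bounded function, restore the first order condition by adding a small multiple of $\operatorname{sign}z$, and add a large constant.
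\end{proof}

\begin{prop}[Multiplier rule]\label{mult}
Let $\bar y$ be strictly implementable.
\begin{itemize}
\item[(i)] Problem \eqref{P} has a solution $\bar x$, unique up to null sets.
\item[(ii)] A feasible contract $x$ solves {\rm(P$_T$)} if and only if there are $\lambda\ge0$, $\mu\in\R$ and a finite measure $m\ge0$ on $T$ such that
\begin{equation}\label{kkt}
x=g(\ell)\ \text{a.e.},\quad \ell=\lambda+\mu z-\int_TR_y\,dm(y),\quad
\lambda\big(U_x(\bar y)-\uU\big)=0,\quad\int_TQ_x\,dm=0.
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
(i) The feasible set of \eqref{P} is convex, and it is closed in $L^1(P)$ by Fatou's lemma. The functional $J$ is lower semicontinuous, strictly convex on its domain, and finite at $x_0$. Its sublevel sets are uniformly integrable because $h$ is superlinear. They are therefore weakly compact, and the claim follows.

(ii) For $\beta=(\beta_0,\beta_1,\beta_2)\in\R\times\R\times C(T)$, let $\Phi(\beta)$ be the infimum of $J$ over contracts with
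\[
U_x(\bar y)\ge\uU+\beta_0,\qquad U_x'(\bar y)=\beta_1,\qquad Q_x+\beta_2\le0\text{ on }T.
\]
The function $\Phi$ is convex and bounded below. The contracts $x_0+t\operatorname{sign}z$ with $t$ small show that it is bounded above near $0$. So $\Phi$ is Lipschitz near $0$ and has a subgradient there. Let $(\lambda,\mu,m)$ be \emph{any} subgradient at $0$. Monotonicity in $\beta_0$ and $\beta_2$ gives $\lambda\ge0$ and $m\ge0$. Every contract $x$ satisfies
\[
L(x):=J(x)-\lambda\big(U_x(\bar y)-\uU\big)-\mu U_x'(\bar y)+\int_TQ_x\,dm\ \ge\ \Phi(0).
\]
By Fubini's theorem, $L(x)=\int(h(x)-\ell x)\,dP$ plus a constant.

If $x$ solves (P$_T$), then $L(x)\le J(x)=\Phi(0)$. So the two complementarity conditions hold and $x$ minimizes $L$. For any $M$, replacing $x$ by $g(\ell)$ on $\{\ell\le M\}$ gives another contract. This lowers $L$ unless $x=g(\ell)$ a.e.\ on that set, which proves \eqref{kkt}.

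Conversely, suppose \eqref{kkt} holds. Then $x$ minimizes the integrand of $L$ pointwise, so $J(x)=L(x)\le L(x')\le J(x')$ for every feasible $x'$.
\end{proof}

\section{Global characterization of the lower level constraint}\label{lower}

By Lemma \ref{Rconv}, the function $\ell$ in \eqref{kkt} is concave, whatever the measure $m$ is. We now determine $S(x)$ for all contracts $x=g(\ell)$ with $\ell$ concave. We need one condition on the utility and one on the cost. The first is that of Jewitt \cite{J}:
\begin{equation}\label{Jc}\tag{J}
h'\text{ is convex, or equivalently, $g$ is concave on }[h'(0),\infty).
\end{equation}
It holds for constant absolute risk aversion and for constant relative risk aversion at least $1/2$, including logarithmic utility. Under \eqref{Jc}, every $g(\ell)$ with $\ell$ concave is bounded by a multiple of $1+|z|$ and so is a contract.

\begin{defn}[Two-point support]\label{twopoint}
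The cost $c$ has \emph{two-point support} if for all $y_1\le y_2$ in $(a,b)$ there is a convex $\gamma\in\cL$ such that
\[
\wh\gamma\le c\ \text{ on }Y,\qquad\wh\gamma(y_1)=c(y_1),\qquad\wh\gamma(y_2)=c(y_2),
\]
and in addition $\wh\gamma''(y_1)=c''(y_1)$ if $y_1=y_2$. The support is \emph{strict} if these $\gamma$ are strictly convex, and \emph{monotone} if they are nondecreasing.
\end{defn}

A convex cost is supported at each point by an affine function. Definition \ref{twopoint} asks for support at two points, but allows the expectation of any convex payment. Note that $c-\wh\gamma$ vanishes on the nodes $y_1,y_1,y_2,y_2$. When $y_1=y_2$, this is because the third derivative must vanish at an interior minimum with zero second derivative.

\begin{thm}\label{resp}
Assume \eqref{Jc} and two-point support. Let $x=g(\ell)$ with $\ell$ concave.
\begin{itemize}
\item[(i)] Let $y_1\le y_2$ lie in $(a,b)$, and suppose that $U_x-\kappa$ vanishes on the nodes $y_1,y_1,y_2,y_2$ for some constant $\kappa$. Then $y_1,y_2\in S(x)$. If the support is strict, then $S(x)=\{y_1,y_2\}$.
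\item[(ii)] If the support is strict, then $S(x)$ has at most two points. If it has two, then $U_x''<0$ on $S(x)\cap(a,b)$.
\item[(iii)] If the support is strict and monotone, then $S(x)\setminus\{a\}$ has at most one point, and $U_x''<0$ on $S(x)\cap(a,b)$.
\end{itemize}
\end{thm}
\begin{proof}
Let $\gamma\in\cL$ be convex, let $\kappa\in\R$, and put $\varphi=x-\gamma-\kappa$. Since $x\ge0$,
\begin{equation}\label{union}
\{\varphi>0\}=\{\gamma+\kappa<0\}\ \cup\ \{\ell>h'(0),\ g(\ell)-\gamma>\kappa\}.
\end{equation}
The first set is an interval of $\Sigma$. So is the second, because $\{\ell>h'(0)\}$ is an interval on which $g(\ell)-\gamma$ is concave by \eqref{Jc}. Hence $\Sigma$ splits into five consecutive intervals, possibly empty, on which $\varphi$ has the weak signs $-,+,-,+,-$. Absorb those on which $\varphi=0$ a.e., and merge neighbors of equal sign. Unless $\varphi=0$ a.e., we find that $\varphi$ has $k$ blocks and first sign $\epsilon$, where
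\begin{equation}\label{k5}
k\le5,\qquad\text{and }\epsilon=-1\text{ if }k=5.
\end{equation}
If $\gamma$ is nondecreasing, the first set in \eqref{union} is an initial segment of $\Sigma$. In that case
\begin{equation}\label{k4}
k\le4,\qquad\text{and }\epsilon=1\text{ if }k=4.
\end{equation}
If $\gamma$ is strictly convex, then $\varphi$ is not a.e.\ zero. Otherwise it would vanish at five outputs, and three of them would lie in $\{\ell>h'(0)\}$ or three in its complement. On these three outputs $x$ is concave, so it cannot equal $\gamma+\kappa$.

(i) Let $\gamma$ support $c$ at $y_1,y_2$. Then
\begin{equation}\label{major}
\wh\varphi=(U_x-\kappa)+(c-\wh\gamma)\ \ge\ U_x-\kappa,
\end{equation}
and $\wh\varphi$ vanishes on the four nodes. If $\varphi=0$ a.e., then $U_x\le\kappa$, as required. Otherwise Lemma \ref{sign} forces $k=5$, and so $\epsilon=-1$. Add any $y\in Y\setminus\{y_1,y_2\}$ as a fifth node. It takes an odd position in the list, so Lemma \ref{sign} gives $\wh\varphi(y)<0$. Hence $U_x(y)<\kappa$.

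(ii) Let $y_0\in S(x)\cap(a,b)$, put $\kappa=U_x(y_0)$, and let $\gamma$ support $c$ at $y_1=y_2=y_0$. Then \eqref{major} holds, and
\[
\wh\varphi(y_0)=\wh\varphi'(y_0)=0,\qquad\wh\varphi''(y_0)\le0.
\]
Thus $k\ge3$. Take any $y_-<y_0<y_+$ in $Y$ and apply Lemma \ref{sign}.
\begin{itemize}
\item If $k=3$, the nodes $(y_0,y_0,y_0)$ give $\epsilon=-1$. The nodes $(y_0,y_0,y_+)$ then give $\wh\varphi(y_+)<0$.
\item If $k=4$ and $\epsilon=1$, the nodes $(y_0,y_0,y_0,y_+)$ give $1=m_3\wh\varphi''(y_0)-m_4\wh\varphi(y_+)$. So $\wh\varphi(y_+)<0$.
\item If $k=4$ and $\epsilon=-1$, the nodes $(y_-,y_0,y_0,y_0)$ give $-1=m_1\wh\varphi(y_-)-m_4\wh\varphi''(y_0)$. So $\wh\varphi(y_-)<0$.
\item If $k=5$, then \eqref{k5} and the nodes $(y_-,y_0,y_0,y_0,y_+)$ give
\[
-1=m_1\wh\varphi(y_-)-m_4\wh\varphi''(y_0)+m_5\wh\varphi(y_+).
\]
So $\wh\varphi(y_-)<0$ or $\wh\varphi(y_+)<0$.
\end{itemize}
By \eqref{major}, $y_-$ and $y_+$ cannot both belong to $S(x)$. No point of $S(x)$ lies between two others, so $S(x)$ has at most two points. If $U_x''(y_0)=0$, then also $U_x'''(y_0)=0$, and (i) gives $S(x)=\{y_0\}$.

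(iii) By \eqref{k4}, only the first two cases above occur. Hence every point of $S(x)\cap(a,b)$ is the largest point of $S(x)$, which proves the first claim. If $U_x''(y_0)=0$, then $\wh\varphi$ vanishes on four nodes at $y_0$. This is impossible for $k\le4$.
\end{proof}

\subsection{Sufficient conditions for two-point support}

In this subsection the output belongs to an exponential family parametrized by its mean, as in Example \ref{expfam}. Two-point support then does not depend on $\bar y$. It is preserved under addition of affine functions and restriction to subintervals.

\begin{prop}\label{suff}
\leavevmode
\begin{itemize}
\item[(i)] The following costs have monotone two-point support:
\begin{itemize}
\item nondecreasing affine costs, in every family;
\item $y^q$ with $q\ge1$, for gamma output;
\item polynomials with nonnegative coefficients, for Poisson output;
\item such polynomials of degree at most $N$, for binomial output with $N\ge4$ trials;
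\item $e^{qy}$ with $q>0$, for normal output.
\end{itemize}
\item[(ii)] Strictly convex quadratic costs have strict two-point support for normal, Poisson, binomial, negative binomial and gamma output.
\item[(iii)] For normal output with variance $\sigma^2$, a cost $c\in C^3(Y)$ with $c''>0$ has two-point support if $\log c''(y)+y^2/(2\sigma^2)$ is convex.
\item[(iv)] Let $c\in C^4(Y)$ with $c''>0$, and let $s$ be the mean of $N$ independent draws from any exponential family. Then $c$ has strict two-point support for all sufficiently large $N$.
\end{itemize}
\end{prop}
\begin{proof}
(i), (ii) In these cases $c=\wh\gamma$ for a single $\gamma$. In (i) take, respectively, an affine function, a positive multiple of $s^q$, a nonnegative combination of falling factorials (for both Poisson and binomial output), and a positive multiple of $e^{qs}$. In (ii) the second moment is a quadratic polynomial in $y$ with positive leading coefficient, so a strictly convex quadratic $\gamma$ works.

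(iii) Let $\gamma(s)$ be $\alpha(s-\tau)_+$ plus an affine function, with $\alpha>0$. Then
\begin{equation}\label{option}
\wh\gamma''(y)=\frac{\alpha}{\sigma\sqrt{2\pi}}\,e^{-(y-\tau)^2/(2\sigma^2)}=e^{A_0+A_1y-y^2/(2\sigma^2)},
\end{equation}
and $(A_0,A_1)$ can be any point of $\R^2$. Put $E=c-\wh\gamma$, and choose the affine part so that $E(y_1)=E'(y_1)=0$. The sign of $E''$ is that of the convex function
\[
D(y)=\log c''(y)+y^2/(2\sigma^2)-A_0-A_1y.
\]
If $y_1=y_2$, choose $A_0,A_1$ so that $D\ge0$ and $D(y_1)=0$. Then $E\ge0$ and $E''(y_1)=0$.

If $y_1<y_2$, choose them so that $\wh\gamma''$ and $c''$ have the same integral and first moment on $[y_1,y_2]$. This is possible because the barycenter of \eqref{option} on this interval sweeps $(y_1,y_2)$ as $A_1$ varies. Then $E(y_2)=E'(y_2)=0$. Being orthogonal to affine functions on $[y_1,y_2]$, the function $E''$ either vanishes there or changes sign at least twice. In the latter case its signs there are $+,-,+$, since $D$ is convex. In both cases $E''\ge0$ outside $[y_1,y_2]$. Thus $E\ge0$ on its two convex pieces, each of which contains a double zero, and hence also on the concave piece between them.

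(iv) Write $\mathcal E_N\pi$ for the expectation of a polynomial $\pi$ of the sample mean. The difference $\mathcal E_N\pi-\pi$ is a polynomial in $1/N$ without constant term, whose coefficients are analytic in $y$. Hence $\mathcal E_N\pi\to\pi$ in $C^4(Y)$, uniformly over bounded sets of polynomials of bounded degree.

Fix $\varepsilon>0$ with $c''(y)>3\varepsilon(1+y^2)$ on $Y$. Let $\omega(s)=(s-y_1)^2(s-y_2)^2$. Fix $\delta>0$ such that $\delta|\omega''(s)|\le\varepsilon(1+s^2)$ for all $s\in\R$ and $y_1,y_2\in Y$. Approximating $(c''-3\varepsilon(1+y^2))^{1/2}$ by polynomials in $C^2(Y)$, we obtain a polynomial $\pi_0$, as close to $c$ in $C^4(Y)$ as we wish, with $\pi_0''(s)\ge3\varepsilon(1+s^2)$ on $\R$.

Let $H$ be cubic Hermite interpolation on the nodes $y_1,y_1,y_2,y_2$. It is bounded on $C^4(Y)$ uniformly in the nodes, and $H\omega=0$. On cubics, $H\mathcal E_N$ tends to the identity. So for large $N$ there is a cubic $\pi_1$ with
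\[
H\mathcal E_N\pi_1=H(c-\mathcal E_N\pi_0+\delta\mathcal E_N\omega),
\]
and $\pi_1\to H(c-\pi_0)$ uniformly in the nodes. Put $\gamma=\pi_0-\delta\omega+\pi_1$ and $E=c-\mathcal E_N\gamma$. Then $E$ vanishes on the nodes, and $E^{(4)}\to(c-\pi_0)^{(4)}+24\delta$ uniformly. Choose first $\pi_0$ and then $N$ so that $E^{(4)}>0$ on $Y$ and $|\pi_1''(s)|\le\varepsilon(1+s^2)$ on $\R$, for all nodes. Then $\gamma$ is strictly convex. The remainder formula gives $E(y)=\omega(y)E^{(4)}(\xi)/24\ge0$ for some $\xi\in Y$.
\end{proof}

In (iv) nothing is lost by contracting on the sample mean. It is a sufficient statistic, so conditioning a contract on it preserves $U_x$ and does not increase $J$.

\section{Necessary and sufficient optimality conditions}\label{opt}

We can now prove the main result. By Proposition \ref{slater}, its implementability hypothesis is automatic when $u$ is unbounded above.

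\begin{thm}[One no-jump constraint suffices]\label{main}
Assume \eqref{Jc} and two-point support, and let $\bar y$ be strictly implementable. Let $\bar x$ be the solution of \eqref{P}.
\begin{itemize}
\item[(i)] There is $y^*\in Y$ such that $\bar x$ is the unique solution of {\rm(P$_{\{y^*\}}$)}. In particular,
\[
\val(Y)=\max_{y\in Y}\val(\{y\}).
\]
Moreover, there are $\lambda,\eta\ge0$ and $\mu\in\R$ with
\begin{equation}\label{formula}
\bar x=g(\lambda+\mu z-\eta R_{y^*}),\qquad\lambda\big(U_{\bar x}(\bar y)-\uU\big)=0,\qquad\eta\,Q_{\bar x}(y^*)=0.
\end{equation}
\item[(ii)] If the support is strict, the agent has at most one best response to $\bar x$ other than $\bar y$.
\item[(iii)] If the support is monotone, one can take $y^*=a$. The constraint $\bar y\in S(x)$ can thus be replaced by
\[
U_x'(\bar y)=0,\qquad U_x(a)\le U_x(\bar y).
\]
In this case $\val(\emptyset)=\val(Y)$ if and only if {\rm(P$_\emptyset$)} has a solution $x$ with $U_x(a)\le U_x(\bar y)$.
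\end{itemize}
\end{thm}
\begin{proof}
Let $\Phi$ be the value function from the proof of Proposition \ref{mult}, with $T=Y$. We claim that it has a subgradient $(\lambda,\mu,m)$ at $0$ for which $m$ is concentrated at one point, and that this point can be taken to be $a$ in the monotone case.

Suppose first that the support is strict, and take any subgradient. Then \eqref{kkt} holds for $\bar x$, and $\ell$ is concave by Lemma \ref{Rconv}. Theorem \ref{resp}(ii) now gives (ii). The measure $m$ is concentrated on the zero set of $Q_{\bar x}$. This set consists of $S(\bar x)\setminus\{\bar y\}$, together with $\bar y$ if $U_{\bar x}''(\bar y)=0$. By Theorem \ref{resp}(ii) it has at most one point. If the supporting functions are also nondecreasing, it is contained in $\{a\}$ by Theorem \ref{resp}(iii).

In general, let $r=z+\sqrt{1+z^2}$. This function belongs to $\cL$ and is increasing and strictly convex. For $\varepsilon>0$ the cost $c+\varepsilon\wh r$ is supported by the functions $\gamma+\varepsilon r$. They are strictly convex, and they are nondecreasing whenever $\gamma$ is. For small $\varepsilon$ the action $\bar y$ remains strictly implementable, as one sees by adding a small multiple of $\operatorname{sign}z$ to $x_0$.

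The value function of the new problem is $\Phi(\beta_\varepsilon+\cdot)$, where $\beta_\varepsilon\to0$ in norm. By the strict case, $\Phi$ has a subgradient at $\beta_\varepsilon$ of the form $(\lambda_\varepsilon,\mu_\varepsilon,\eta_\varepsilon\delta_{y_\varepsilon})$. Here $\delta_y$ is the Dirac mass at $y$, and $y_\varepsilon=a$ in the monotone case. These subgradients are bounded because $\Phi$ is Lipschitz near $0$. Along a subsequence, $(\lambda_\varepsilon,\mu_\varepsilon,\eta_\varepsilon,y_\varepsilon)\to(\lambda,\mu,\eta,y^*)$. Passing to the limit in the subgradient inequality proves the claim.

For this subgradient, \eqref{kkt} becomes \eqref{formula}. By Proposition \ref{mult}(ii), $\bar x$ solves (P$_{\{y^*\}}$), and it is the only solution by strict convexity. Since $\val(\{y\})\le\val(Y)$ for every $y$, this proves (i) and the first part of (iii).

Finally, assume monotone support. If $\val(\emptyset)=\val(Y)$, then $\bar x$ solves (P$_\emptyset$) and satisfies the stated inequality. Conversely, a solution of (P$_\emptyset$) that satisfies it is feasible for (P$_{\{a\}}$). Then $\val(\emptyset)=\val(\{a\})=\val(Y)$.
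\end{proof}

When $y^*$ is not known in advance, it is determined by its own first order condition. Consider the unknowns $\lambda,\eta\ge0$, $\mu\in\R$ and $y^*\in(a,b)$. Put $x=g(\lambda+\mu z-\eta R_{y^*})$ and impose
\begin{equation}\label{sys}
\min\{\lambda,\ U_x(\bar y)-\uU\}=0,\qquad U_x'(\bar y)=0,\qquad U_x'(y^*)=0,\qquad U_x(y^*)=U_x(\bar y).
\end{equation}
If $y^*=\bar y$, the last two equations are to be read as $U_x''(\bar y)=U_x'''(\bar y)=0$. Although the lower level is nonconvex, this system has no spurious solutions.

\begin{thm}[Two-point first order approach]\label{system}
Under the hypotheses of Theorem \ref{main}, every solution of \eqref{sys} yields the optimal contract: $x=\bar x$. If \eqref{sys} has no solution, then $\bar x$ solves whichever of {\rm(P$_{\{a\}}$)} and {\rm(P$_{\{b\}}$)} has the larger value.
\end{thm}
\begin{proof}
Suppose \eqref{sys} holds. Theorem \ref{resp}(i) gives $\bar y\in S(x)$, so $x$ is feasible for \eqref{P}. It satisfies \eqref{kkt} with $m=\eta\delta_{y^*}$ and is therefore optimal.

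For the second claim, consider \eqref{formula}. If $\eta>0$ and $y^*\in(a,b)$, then $Q_{\bar x}(y^*)=0$. Either $y^*$ is a second interior maximizer of $U_{\bar x}$, or $y^*=\bar y$ is a maximizer with zero second derivative. In both cases \eqref{sys} holds. So if there is no solution, then $\eta=0$ or $y^*\in\{a,b\}$. When $\eta=0$ we may take $y^*=a$. Hence $\val(Y)=\max\{\val(\{a\}),\val(\{b\})\}$, and the claim follows.
\end{proof}

In the rest of this section we look at three special cases.

\subsection{The case of finitely many outputs}

Let $\Sigma$ be finite and let $\nu$ be the counting measure. This is the setting of \cite{BYYZ}, with lower level objective $f(x,y)=-U_x(y)$. Assume the hypotheses of Theorem \ref{main} with strict support, and suppose that $S(\bar x)\ne\{\bar y\}$. By Theorem \ref{resp}(ii), $S(\bar x)=\{\bar y,y^*\}$ and $\nabla^2_{yy}f(\bar x,\bar y)>0$. The direction $d=p(\cdot,\bar y)-p(\cdot,y^*)$ satisfies
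\[
d^T\nabla_xf(\bar x,\bar y)-d^T\nabla_xf(\bar x,y^*)=-\|d\|^2<0,
\]
which is the directional derivative inequality of \cite[Proposition 3.1]{BYYZ}. So the directional reformulation of \cite[Theorem 3.1]{BYYZ} holds at every optimal contract where $S$ jumps, without the spanning condition.

On the other hand, the $x$-component of the stationarity condition in \cite[Theorem 4.2]{BYYZ} is \eqref{kkt} with $m=0$. It can hold only if $\val(\emptyset)=\val(Y)$. Formula \eqref{formula} supplies the missing term in all other cases, and it requires no non-ascent direction.

\subsection{The case of normal output}

For normal output with variance $\sigma^2$, formula \eqref{formula} reads
\[
\bar x(s)=g\big(A_0+A_1s-A_2e^{(y^*-\bar y)s/\sigma^2}\big),\qquad A_2\ge0,
\]
with $s^2$ in place of the exponential if $y^*=\bar y$. The last term is needed in the most basic model.

\begin{example}\label{fails}
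Let $Y=[0,b]$, $c(y)=y^2/2$, $u(w)=\sqrt{2w}$ and $w_0=\uU=0$. Then $g(t)=t_+$, and Theorems \ref{main} and \ref{system} apply. Suppose that $\val(\emptyset)=\val(Y)$, so that $\bar x=(\lambda+\mu z)_+$. The contract is not zero, so $U_{\bar x}(\bar y)\ge U_{\bar x}(0)>0$ and $\lambda=0$. The first order condition then gives $\bar x=2\bar y(s-\bar y)_+$. Hence
\[
0<U_{\bar x}(\bar y)=\frac{2\bar y\sigma}{\sqrt{2\pi}}-\frac{\bar y^2}2 .
\]
So for every $\bar y\ge4\sigma/\sqrt{2\pi}$ in $(0,b)$ the classical approach fails, and $A_2>0$.
\end{example}

The next result identifies exactly the costs for which one no-jump constraint always suffices.

\begin{thm}\label{normal}
Let the output be normal with mean $y$ and variance $\sigma^2$, and let $c\in C^4(Y)$ with $c''>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $\sigma^2(\log c'')''\ge-1$ on $Y$.
\item[(b)] Take any compact subinterval $Y'$ as action set, any cost that differs from $c$ by a linear function, any utility satisfying \eqref{Jc}, any $\uU$, and any strictly implementable $\bar y$ in the interior of $Y'$. Then $\val(\{y\})=\val(Y')$ for some $y\in Y'$.
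\end{itemize}
\end{thm}
\begin{proof}
Proposition \ref{suff}(iii) and Theorem \ref{main} show that (a) implies (b). Suppose that (a) fails. Then it fails at an interior point, which we take as $\bar y$. For small $\varepsilon,\delta\ge0$ consider
\[
x(s)=\big(\alpha(s-\tau)-\varepsilon R_{\bar y-\delta}(s)-\varepsilon R_{\bar y+\delta}(s)\big)_+ .
\]
These functions are bounded by a multiple of $1+|s|$, locally uniformly in the parameters. By dominated convergence, $\wh x\in C^4(Y)$ depends continuously on $(\alpha,\tau,\varepsilon,\delta)$.

For $\varepsilon=0$, formula \eqref{option} shows that the map $(\alpha,\tau)\mapsto(U_x''(\bar y),U_x'''(\bar y))$ has a zero $(\alpha_0,\tau_0)$ with $\alpha_0>0$ and nonsingular Jacobian. As $\varepsilon,\delta\downarrow0$, the maps
\[
(\alpha,\tau)\mapsto\Big(Q_x(\bar y+\delta)+Q_x(\bar y-\delta),\ \frac3\delta\big(Q_x(\bar y+\delta)-Q_x(\bar y-\delta)\big)\Big)
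\]
converge to it uniformly near $(\alpha_0,\tau_0)$. By stability of the Brouwer degree, they have zeros tending to $(\alpha_0,\tau_0)$. Fix such a zero with $\varepsilon,\delta>0$ small, and put $Y'=[\bar y-\delta,\bar y+\delta]$. The function $\log\wh x''-\log c''$ is then defined and strictly convex on $Y'$, because its second derivative is close to $-\sigma^{-2}-(\log c'')''(\bar y)>0$.

Add a linear function to $c$ so that $U_x'(\bar y)=0$. This does not change $Q_x$, so $U_x(\bar y\pm\delta)=U_x(\bar y)$. By Rolle's theorem, $U_x'$ has a zero on each side of $\bar y$, and $U_x''$ has two zeros in the interior of $Y'$. By the strict convexity just noted, $U_x''$ has no other zeros in $Y'$, and its signs are $+,-,+$. Hence the maximizers of $U_x$ on $Y'$ are $\bar y$ and $\bar y\pm\delta$.

Now take $u(w)=\sqrt{2w}-K$ and $w_0=K^2/2$, so that $g(t)=(t-K)_+$ and \eqref{Jc} holds. Choose $K>0$ so large that $\lambda:=K+\alpha(\bar y-\tau)\ge0$, and put $\uU=U_x(\bar y)$. The action $\bar y$ is strictly implementable by Proposition \ref{slater}, applied with an affine $\gamma$. The contract $x$ satisfies \eqref{kkt} with mass $\varepsilon$ at each of $\bar y\pm\delta$, so it is optimal.

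If $\val(\{y\})=\val(Y')$ for some $y$, then $x$ also solves (P$_{\{y\}}$). By Proposition \ref{mult}(ii), on the nonempty open set $\{x>0\}$ it is then a linear combination of $1$, $s$ and $R_y$. But there $x$ contains the two exponentials $e^{\pm\delta s/\sigma^2}$ with nonzero coefficients. This contradicts linear independence, so (b) fails.
\end{proof}

\subsection{The case of power utility}

For $u(w)=w^{1-\rho}$ with $0<\rho<1$, condition \eqref{Jc} means $\rho\ge1/2$. Below this threshold the number of constraints needed becomes unbounded.

\begin{thm}\label{crra}
Let the output be exponentially distributed with mean $y\in Y_j=[1/j,j]$, where $j\ge2$. Let $c(y)=y$, $u(w)=w^{1-\rho}$ with $0<\rho<1$, $w_0=\uU=0$ and $\bar y=1$.
\begin{itemize}
\item[(i)] If $\rho\ge1/2$, then $\val(\{1/j\})=\val(Y_j)$ for every $j$.
\item[(ii)] If $\rho<1/2$, then for every $N$ and all sufficiently large $j$, we have $\val(T)<\val(Y_j)$ for every $T\subset Y_j$ with at most $N$ points.
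\end{itemize}
\end{thm}
\begin{proof}
Proposition \ref{slater} gives strict implementability, and (i) follows from Theorem \ref{main}(iii). For (ii), write $h(t)=t^{1+q}$ with $q=\rho/(1-\rho)\in(0,1)$. The contract $x_\infty(s)=s$ has $U_{x_\infty}\equiv0$, so it is feasible for every $j$.

We first show that $J(x)\ge J(x_\infty)$ whenever $x$ is feasible for every $j$. For $t>0$ and $y=1/(1+t)$,
\[
\int(x(s)-s)(1-e^{-ts})\,dP=U_x(1)-yU_x(y)\ge(1-y)U_x(1)\ge0.
\]
Since $0<q<1$, the function $h'(s)=(1+q)s^q$ is a positive multiple of $\int_0^\infty(1-e^{-ts})\,t^{-1-q}\,dt$. Tonelli's theorem gives $\int h'(s)x(s)\,dP\ge\int h'(s)s\,dP$. The claim follows from the convexity of $h$.

Let $x_j$ be optimal for $Y_j$, so that $J(x_j)\le J(x_\infty)$. The sequence is relatively weakly compact in $L^1(P)$. The feasible sets are closed, convex and decreasing, so every weak cluster point is feasible for every $j$. Lower semicontinuity and the claim give $J(x_j)\to J(x_\infty)$. The midpoint of $x_j$ and $x_\infty$ is feasible for $Y_j$, and therefore
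\[
0\le\int\Big(\frac{h(x_j)+h(x_\infty)}2-h\Big(\frac{x_j+x_\infty}2\Big)\Big)dP\le\frac{J(x_\infty)-J(x_j)}2\longrightarrow0 .
\]
By strict convexity, every subsequence of $(x_j)$ has a further subsequence that converges to $x_\infty$ a.e.

Suppose that for infinitely many $j$ some $T_j\subset Y_j$ with at most $N$ points has $\val(T_j)=\val(Y_j)$. Then $x_j$ solves (P$_{T_j}$). So $x_j=g(\ell_j)$, where $\ell_j$ is a concave linear combination of $1$, $s$ and at most $N$ functions of the form $e^{\theta s}$ or $s^2$. Along a subsequence, $\ell_j(s)\to(1+q)s^q$ for a.e.\ $s>0$. By concavity the convergence is locally uniform on $(0,\infty)$.

Each $\ell_j$ is annihilated by a differential operator with constant coefficients and order at most $N+2$. Normalize its coefficient vector to length one and pass to a limit in the sense of distributions. We obtain a nonzero operator with constant coefficients that annihilates $s^q$. This is impossible, because the derivatives of $s^q$ are linearly independent.
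\end{proof}

\section{Conclusion}

Under total positivity, no-jump constraints can only bend $1/u'(w)$ in the concave direction. With Jewitt's condition, the only source of convexity in the optimal contract is then the minimum wage. For costs with two-point support, one no-jump constraint accounts for it. This gives an exact single level reformulation, a formula for the optimal contract, and first order conditions that are sufficient for global optimality. These results hold whether or not the classical first order approach is valid. They are limited to a scalar action, an interior target and a risk-neutral principal. The sign rule has no direct analogue for vector actions, and we do not know what replaces it there.

\end{document}
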